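# Near-optimal Sensor Placements under Wireless Interference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sensors that share a radio channel disturb one another, so the cost of a deployment is not just a sum of link costs. We study the joint problem of choosing informative sensor locations, connecting them through an arbitrary graph of usable links, and limiting the interference between those links. We give a polynomial-time algorithm for every monotone submodular sensing quality function, with no locality assumption. On $n$ locations, it attains any fixed fraction below one of the optimal sensing quality, with $O(\log n)$ times the communication cost and $O(\log^2 n)$ times the congestion. In the physical (SINR) model it also returns a schedule that is longer than the optimal one by a factor $O(\log^2 n\log^*\Delta)$, where $\Delta$ is the ratio between the longest and shortest link. Known hardness results match these powers of $\log n$. To our knowledge, no polylogarithmic guarantee was known in polynomial time even for connecting one sensor, a case that contains the robust shortest path problem.

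**Keywords:** Sensor placement, interference, submodularity, link scheduling, approximation algorithms

## 1 Introduction

A wireless sensor network has to take useful measurements and deliver them to a base station. Krause, Guestrin, Gupta and Kleinberg (2010) showed how to optimize these goals together. They measure sensing quality by a submodular function, and learn link costs from data instead of deriving them from distances. Their algorithm, pSPIEL, finds a near-optimal tree when distant sensors are nearly independent.

Their model charges each link separately. Links in a crowded area, however, must take turns, so a cheap tree can have very low throughput. Krause et al. ask whether such density-dependent costs can be incorporated, and whether their locality assumption can be relaxed.

Existing work treats the two questions separately. Without interference, locality is now known to be unnecessary for a logarithmic guarantee (Belgi and Nutov, 2026). If every pair of sensors can communicate, interference is mild, because the minimum spanning tree has a very short schedule (Halldórsson and Tonoyan, 2018). When obstacles decide which links exist, even routing one sensor around congested areas contains the shortest path problem with vector costs. The polylogarithmic approximations we know of for that problem take quasi-polynomial time (Li et al., 2024; Makarychev et al., 2024).

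This paper solves the combined problem in polynomial time. Our contributions are:

- An algorithm that simultaneously approximates sensing quality, communication cost, and the $\ell_p$-norm of any number of interference loads (Theorem 1).
- A guarantee for joint placement, routing and scheduling in the physical model (Theorem 5), with a reduction that transfers known lower bounds to this model (Proposition 6).
- Extensions to robust placements, data collection without aggregation, and path planning. In particular, robust shortest path with $m$ scenarios has a polynomial-time $O(\log n\log m)$-approximation (Theorem 7).

## 2 Problem statement

We are given an undirected *communication graph* $\mathcal G=(\mathcal V,E)$ on $n\ge2$ locations, a base station $s\in\mathcal V$, and link costs $c_e\ge0$. The *sensing quality* $F:2^{\mathcal V}\to\mathbb Q_{\ge0}$ is given by a value oracle. It is monotone and *submodular*: the gain $F(\mathcal A\cup\{v\})-F(\mathcal A)$ does not increase as $\mathcal A$ grows.

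A *placement* is a tree $\mathcal T$ containing $s$. For a tree or a walk, $F$ is evaluated on its vertex set. Logarithms are to base 2.

### 2.1 What is interference?

There are $m$ shared resources, such as the airtime in different areas. Link $e$ places a load vector $a_e\in\mathbb Q_{\ge0}^m$ on them. We write $c(\mathcal T)=\sum_{e\in\mathcal T}c_e$ and $a(\mathcal T)=\sum_{e\in\mathcal T}a_e$. For a walk, both sums count links with multiplicity.

The *interference* of a placement is $\|a(\mathcal T)\|_p$, where $p$ is a positive integer or $\infty$. For $p=\infty$ we call it *congestion*. Given $Q,B,K>0$, we seek a placement with
$$F(\mathcal T)\ge Q,\qquad c(\mathcal T)\le B,\qquad \|a(\mathcal T)\|_p\le K. \tag{1}$$

Put $\bar p=\min\{p,\lceil\log 2m\rceil\}$. For every $y\in\mathbb R^m$,
$$\|y\|_p\le\|y\|_{\bar p}\le2\|y\|_p. \tag{2}$$

### 2.2 Overview of our approach

1. We summarize each walk from $s$ by a short *label*, which records its endpoint and its rounded cost, sensing gain and interference.
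2. We grow a polynomial population of walks. Walks with the same label compete in randomized contests, and the losers are discarded.
3. In the analysis, we follow the optimal solution through this population, switching to the winner of each contest we enter. The walks we encounter overlap heavily, which implies that some surviving walk is good in all three respects.
4. We add that walk to the placement and repeat, carrying its loads forward.

## 3 Problem structure

### 3.1 Examples of interference loads

**Density.** Take one resource for each area, and let a link load every area containing one of its endpoints. Congestion is then the largest number of links in an area. For $p=2$, the squared interference counts the ordered pairs of links in each area, summed over areas.

**Conflict graphs.** Suppose certain pairs of links cannot share a time slot. Suppose also that we know an order of $E$ in which at most $\rho$ of the later links conflicting with any one link can share a slot. Take one resource for each link $e$, loaded by the later links that conflict with $e$. A placement that can be scheduled in $k$ slots has congestion at most $\rho k$. Conversely, greedy coloring in reverse order schedules a placement of congestion $K$ in $K+1$ slots.

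Section 5 treats the physical model, where interference accumulates over all transmitters.

### 3.2 Why link prices do not suffice

One might put a price on each resource, fold the prices into the link costs, and run an existing algorithm. This can fail badly. Join $s$ to a single sensor by $m+1$ disjoint routes. Route $i\le m$ puts load $m-1$ on resource $i$ alone, and the last route puts load 1 on every resource. For any nonzero prices, one of the first $m$ routes is strictly cheaper than the last, although its congestion is $m-1$ times larger.

The charge for a link must therefore depend on the links chosen before it, as the gain of a sensor does. We need to search over such histories without enumerating them.

## 4 Approximation algorithm

Our main result is the following. Proofs are in the Appendix.

**Theorem 1.** *Suppose some placement satisfies (1), and let $0<\varepsilon\le1/2$. We can find a placement $\mathcal T$ with*
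$$F(\mathcal T)\ge(1-\varepsilon)Q,\qquad c(\mathcal T)\le O\big(\log n\,\log\tfrac1\varepsilon\big)B,$$
$$\|a(\mathcal T)\|_p\le O\big((\bar p+\log\tfrac1\varepsilon)\log n\big)K.$$
*The algorithm is randomized. Its expected running time is polynomial in the input size and $\log(1/\varepsilon)$.*

With polynomially many resources, the congestion factor remains $O(\log^2n)$ even for $\varepsilon=1/\mathrm{poly}(n)$. For integer-valued $F$, a polynomially bounded integer quota can therefore be met exactly with this congestion.

### 4.1 Searching with revisions

Let $\mathcal S$ be a rooted tree whose leaves all have depth $N$ and whose nodes have at most $d$ children. Each node has one of $\sigma$ labels, and nodes with equal labels have equal depth. The tree may be exponentially large. We can only list the children of a node and read their labels.

A *guide* $g$ selects one child of every non-leaf node. A *run* of $g$ is a sequence of nodes $h_0,\dots,h_N$ such that $h_0$ is the root and $h_{t+1}$ has the same label as $g(h_t)$. Thus a run follows the guide, but it may exchange its history for another with the same label. Its *span* is the number of non-root nodes on the paths from the root to $h_0,\dots,h_N$.

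**Lemma 2.** *A randomized algorithm with running time polynomial in $N,d,\sigma$ outputs a set of nodes with the following property. For every fixed guide, with probability at least $1/2$ the set contains a run of span $O(N\log(2Nd\sigma))$.*

The algorithm does not know the guide. Keeping one node per label would also produce a run, but its span could be quadratic in $N$. The idea of a search that revises earlier choices with only logarithmic overhead is due to Belgi and Nutov (2026). We give a self-contained randomized procedure in which labels may depend arbitrarily on the history.

Let $T=2N$, $J=\lceil\log T\rceil$ and $H=C\lceil\log(2Nd\sigma)\rceil$, where $C$ is a sufficiently large absolute integer constant.

**Particles.** A *particle* at time $\tau$ is a string $x\in\{0,\dots,d\}^\tau$. It represents a node of $\mathcal S$: starting at the root, a positive symbol selects a child and 0 means "wait". Write $x[u]$ for its prefix of length $u$.

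Each particle carries an integer *score* and counters $\nu=(\nu_0,\dots,\nu_{J-1})$, whose sum we denote by $|\nu|$. A *bucket* consists of all current particles with a given label, score and counter vector.

**Pivots.** For $0\le j\le J$, the *$j$-pivot* of $x$ at time $\tau$ is its prefix of length
$$\pi_j(\tau)=\max\{0,\;(\lfloor\tau/2^j\rfloor-1)2^j\}.$$
These lengths are nonincreasing in $j$, with $\pi_J(\tau)=0$ and $\tau-\pi_j(\tau)<2^{j+1}$. The value $\pi_j$ is constant on each *$j$-phase*, that is, on each time interval $[i2^j,(i+1)2^j)$.

**Contests.** For $j<J$, a *$j$-contest* is a set of five particles in one bucket with a common $(j+1)$-pivot and five distinct $j$-pivots.

For every string $y$, scale $j$ and integer $i\ge0$, there is an independent coin $\xi(y,j,i)$. It equals $+1$ with probability $1/4$ and $-1$ otherwise. A coin is drawn when first needed and then stored.

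> **Algorithm 1: Contest search.**
>
> Start with the empty string, with score and counters zero. For $\tau=0,\dots,T-1$:
>
> 1. **Reset.** For each $j$ such that $2^j$ divides $\tau$, set $\nu_j=0$ in all particles.
> 2. **Compete.** Process the buckets with $|\nu|<H$ in increasing order of $|\nu|$. While a bucket contains a contest, take its lexicographically first one, say a $j$-contest.
>    - Give each participant the coin $\xi(y,j,\nu_j)$, where $y$ is its $j$-pivot.
>    - The winner is the lexicographically first participant with the largest coin. Delete the other four.
>    - Add $2^j$ times its coin to the winner's score, and increase its $\nu_j$ by one. The winner thereby moves to another bucket.
> 3. **Grow.** Replace each particle that has $|\nu|<H$ and does not represent a leaf by its extensions to all children. Append 0 to every other particle. Scores and counters are inherited.
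>
> Output all nodes that were ever represented.

The winner of a contest is the best of five, so a run that follows winners tends to gain score. A fixed line of descent tends to lose score, and only polynomially many lines are alive at once. Scores therefore stay small, which limits the number of contests a run can enter. The counters keep earlier outcomes from biasing the coins used in the run's next contest.

### 4.2 The tree of walks

We apply Lemma 2 to the walks of a directed graph. A step occupies more levels of the search tree when it gains more information or causes more interference. A bound on the span then controls both quantities.

**Lemma 3.** *Consider a directed graph on $n$ vertices, without parallel arcs, with costs and loads on its arcs. Let $f$ be monotone submodular with $f(\{s\})=0$, let $p,q$ be positive integers, and let $0<\eta\le1$. There is an explicit number $L=O(\log(nq/\eta))$, with $L\ge1$, for which the following holds.*

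*Suppose an $s$–$s'$ walk $P^*$ with at most $q$ arcs satisfies $f(P^*)\ge Q'\ge0$, $c(P^*)\le B$ and $\|a(P^*)\|_p\le1$. Given a vector $x\ge0$ and a number $X\ge\max\{\|x\|_p,\,8pL\}$, we can find an $s$–$s'$ walk $P$ with*
$$f(P)\ge\frac{Q'}{L+3},\qquad c(P)\le(1+\eta)B,$$
$$\|x+a(P)\|_p^p\le\|x\|_p^p+16pX^{p-1}.$$
*The expected running time is polynomial in the input size, $p$, $q$ and $1/\eta$.*

### 4.3 From walks to placements

A depth-first traversal of a tree satisfying (1) serves as $P^*$. We call Lemma 3 repeatedly, taking $f$ to be the remaining sensing gain and $x$ the load already committed.

Each call removes a $1/(L+3)$ fraction of the remaining quota. Because all calls share one load vector, each raises the bound $X$ by only 16. The interference factor is thus the *sum* of $O(\bar p\log n)$ and a constant times the number of calls.

## 5 Placements in the physical model

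Let the locations be distinct points in the plane, with Euclidean distance $\mathrm{dist}$. The set $E$ and the costs remain arbitrary. Fix $\alpha>2$, $\beta>0$ and a noise level $N_0\ge0$.

A directed link $e$ has sender $s_e$, receiver $r_e$ and length $l_e$. A set $I$ of directed links is *feasible* if there are powers $w_e>0$ such that, for all $e\in I$,
$$\frac{w_e}{l_e^\alpha}\ge\beta\Big(N_0+\sum_{e'\in I\setminus\{e\}}\frac{w_{e'}}{\mathrm{dist}(s_{e'},r_e)^\alpha}\Big). \tag{3}$$
A *$k$-slot schedule* for a placement partitions its links, directed towards $s$, into $k$ feasible sets. Let $\Delta$ be the ratio between the largest and smallest length in $E$, and take $\log^*\Delta$ to be at least 1.

Call two links *adjacent* if some endpoint of one is within distance $\min\{l_e,l_{e'}\}$ of some endpoint of the other. We use the following published result.

**Fact** (Halldórsson and Tonoyan, 2015; see also 2018, Section 3). *A set of directed links whose adjacency graph has chromatic number $\chi$ can be partitioned in polynomial time into $O(\chi\log^*\Delta)$ feasible sets.*

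For $e\in E$, let $\Gamma(e)$ consist of $e$ and all adjacent links of length at least $l_e$. We also need a standard sparsity property, which we prove for completeness.

**Lemma 4.** *For every $e\in E$, a feasible set contains at most $C_0=1+20^\alpha/\beta^2$ links of $\Gamma(e)$.*

Taking the sets $\Gamma(e)$ as resources gives the joint guarantee.

**Theorem 5.** *Suppose some placement has sensing quality at least $Q$, cost at most $B$, and a $k$-slot schedule. For $0<\varepsilon\le1/2$, we can find in expected polynomial time a placement with sensing quality at least $(1-\varepsilon)Q$ and cost $O(\log n\log\frac1\varepsilon)B$, together with a schedule of*
$$O\big(\log n\cdot\log\tfrac n\varepsilon\cdot\log^*\Delta\big)\,k$$
*slots.*

### 5.1 Can the guarantees be improved?

The problem contains group Steiner tree, by letting $F$ count the groups reached. For every fixed $\delta>0$, that problem has no $O(\log^{2-\delta}n)$-approximation unless NP has quasi-polynomial Las Vegas algorithms (Halperin and Krauthgamer, 2003). A cost factor $O(\log^{1-\delta}n)$ for $\varepsilon=1/2$ would give such an approximation by repetition.

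The schedule length is hard to approximate for a separate reason. In the *$\ell_p$-shortest path* problem we seek an $s$–$s'$ path minimizing $\|a(P)\|_p$. The case $p=\infty$ is also called *robust shortest path*.

**Proposition 6.** *Suppose that, under the hypothesis of Theorem 5, an algorithm returns a placement of positive sensing quality with a schedule of $\rho k$ slots. Applying it to instances of polynomial size gives an $O(\rho)$-approximation for undirected $\ell_\infty$-shortest path. These instances have zero link costs and only one informative location.*

Carlson et al. (2026) show, under a standard complexity assumption, that $\ell_\infty$-shortest path is hard to approximate within $\log^2n/(\log\log n)^{O(1)}$. Given their result, the exponent 2 in our congestion and scheduling bounds is optimal. Our upper bounds do not depend on either hardness result.

## 6 Robust placements and other problems

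**Robust placements.** Suppose one placement achieves quality $Q$ for each of $F_1,\dots,F_h$. Following Krause et al. (2010), use $F=\sum_i\min\{F_i,Q\}$ with quota $hQ$. Theorem 1 with accuracy $\varepsilon/h$ gives $F_i(\mathcal T)\ge(1-\varepsilon)Q$ for every $i$. We can also protect against uncertain *link* qualities, by making each cost scenario a resource and taking $p=\infty$.

**Data collection without aggregation.** Suppose each sensor sends its own stream along its own route, so that costs and loads add over routes. Loads may then also represent the battery drain at each relay.

The bounds of Theorem 1 still hold. Replace each link by two arcs. For each location $v$, add a vertex $v'$ and arcs $v\to v'\to s$ with zero cost and load, and evaluate $F$ on the primed vertices visited. A solution with simple routes gives a closed walk from $s$ with at most $n(n+1)$ arcs. Conversely, a closed walk from $s$ splits into routes to its sensors. The proof of Theorem 1 applies with this walk in place of the traversal.

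**Informative path planning.** A single call to Lemma 3 plans a path under many budgets at once.

**Theorem 7.** *Suppose a directed graph has an $s$–$s'$ walk with at most $q=\mathrm{poly}(n)$ arcs, sensing quality at least $Q$, cost at most $B$ and interference at most $K$. For fixed $\eta>0$, we can find in expected polynomial time an $s$–$s'$ walk with sensing quality $\Omega(Q/\log n)$, cost at most $(1+\eta)B$, and interference $O(\bar p\log^{1-1/\bar p}n)K$.*

*In particular, $\ell_p$-shortest path has a randomized polynomial-time $O(\bar p\log^{1-1/\bar p}n)$-approximation. For $p=\infty$ the ratio is $O(\log n\log 2m)$.*

## 7 Related work

### 7.1 Submodular optimization on graphs

Călinescu and Zelikovsky (2005) gave a polylogarithmic approximation for submodular tree cover with additive costs. For walks, Chekuri and Pál (2005) obtained a logarithmic ratio in quasi-polynomial time. Our analysis of the sensing gain follows their greedy argument.

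After work by Rohwedder and Zenklusen (2026) and Rohwedder (2026), Belgi and Nutov (2026) obtained ratio $O(\log n)$ in polynomial time. Their search replaces $O(N\log N)$ positions in $N$ steps. Lemma 2 is a statement of the same kind, and we claim no priority for that principle. Their algorithm is deterministic and meets its budget exactly, so it is preferable when there are no loads. What is new here is the simultaneous control of arbitrarily many loads.

### 7.2 Network design with vector costs

Li et al. (2024) approximate robust shortest path within $O(\log n\log m)$. Makarychev et al. (2024) obtain $O(p\log^{1-1/p}n)$ for $\ell_p$-shortest path, and polylogarithmic ratios for $\ell_p$ versions of group Steiner tree. In general graphs, these algorithms take quasi-polynomial time. The framework of Bamas et al. (2025) gives ratios of the form $n^\delta$ in polynomial time. Charging each step its increase in $\|\cdot\|_p^p$ comes from online load balancing (Awerbuch et al., 1995).

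### 7.3 Connectivity under interference

Kesselheim (2011) gave the power control criterion behind the Fact in Section 5. Halldórsson et al. (2018) introduced scheduling for connectivity over an arbitrary set of usable links, and obtained a logarithmic approximation for spanning trees. Their Steiner variant uses a greedy method of Bilò et al. (2017), whose analysis was later found to be flawed (see Makarychev et al., 2024). In that line of work, the nodes to be connected are given in advance.

## 8 Conclusions

Sensor selection, routing and interference can be optimized together in polynomial time, for any monotone submodular objective and any graph of usable links. The losses are logarithmic in cost and squared logarithmic in congestion.

**Future work.** Our results are theoretical, and the polynomial in Lemma 2 has a large degree. A practical or deterministic version of the algorithm would be valuable. We also leave open the case of loads charged once per node, regardless of its degree.

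## APPENDIX

### Proof of Lemma 2

**The population.** Consider a bucket that contains no contest. Its particles share their $J$-pivot, and each $(j+1)$-pivot extends to at most four $j$-pivots. The bucket therefore has at most $4^J$ distinct $0$-pivots, and at most $(d+1)4^J$ particles.

A line of descent wins at most $H$ contests of scale $j$ per $j$-phase, and there are at most $2T/2^j$ such phases. Scores thus lie in $[-2JHT,2JHT]$. There are $\binom{H+J}{J}$ possible counter vectors.

Only particles with $|\nu|<H$ multiply, and their buckets contain no contest when they do. So the population never exceeds
$$M=2T\,d(d+1)\,4^J\,\sigma\,(4JHT+1)\binom{H+J}{J}.$$
Put $\lambda=\lceil\log(2Nd\sigma)\rceil\ge J$, so that $H=C\lambda$. Since $\binom{H+J}{J}\le(e(C+1))^\lambda$, we have $\log M=O(\lambda\log C)$. Fix $C$ large enough that
$$H\ge8(J+\log M). \tag{4}$$
Then $M$ and the running time are polynomial in $N,d,\sigma$.

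**Following the guide.** Fix a guide $g$. For the analysis, place a token on the initial particle and move it as follows.

- When its particle takes part in a contest, move it to the winner.
- When its particle is extended to all children, move it to the child selected by $g$.
- When its particle waits, keep it on that particle.

Let $D$ be the sum of $2^j$ over all the token's contests, where $j$ is the scale of the contest. Let $S$ be the token's final score. All participants in a contest have the same score, so $S$ is the sum of $2^j$ times the winning coin over the same contests.

**A lower bound on the score.** We claim that
$$\mathbb E[S]\ge\tfrac12\,\mathbb E[D]. \tag{5}$$

Fix a scale $j$, an integer $i\ge0$, and a $j$-phase with pivot length $\pi>0$. (No $j$-contest is possible when $\pi=0$.) Let $\Xi$ be the family of coins $\xi(y,j,i)$ with $|y|=\pi$. These coins are used only in this phase, and only in $j$-contests of buckets with $\nu_j=i$.

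During the phase, the contents and the contests of all buckets with $\nu_j\le i$ do not depend on $\Xi$. This follows by induction on time, and within one time step on $|\nu|$, from three observations.

- The counter $\nu_j$ does not decrease within the phase after its initial reset.
- A contest that uses $\Xi$ sends its winner to a bucket with $\nu_j=i+1$.
- All five participants leave their bucket whatever the coins are. The sequence of contests in a bucket, and its survivors, are therefore determined by its contents.

The token enters at most one $j$-contest with $\nu_j=i$ in this phase, and until then it stays in buckets with $\nu_j\le i$. Hence the coins outside $\Xi$ determine whether it enters one, and also the five pivots involved.

Conditioned on the coins outside $\Xi$, the five coins of this contest are independent. Their maximum is $+1$ with probability $1-(3/4)^5>3/4$, so its mean is at least $1/2$. Multiplying by $2^j$ and summing over scales, phases and $i$ gives (5).

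**An upper bound on the score.** Define
$$Z(y,j)=\sup_{k\ge0}\ \sum_{i<k}\xi(y,j,i)\ \ge0.$$
By the gambler's ruin formula, $\Pr[Z(y,j)\ge k]=3^{-k}$. Hence $\mathbb E[2^{Z(y,j)}]=2$.

For a string $y$ of length $u$, put
$$Y_u(y)=\sum_{j<J}Z\big(y[2^j\lfloor u/2^j\rfloor],\,j\big).$$
A coin $\xi(y',j,i)$ is never inspected before time $|y'|+2^j$. The coins that define $Y_u$ are therefore inspected only after time $u$. So they are independent of the set $\mathcal X_u$ of particles present at the start of time $u$.

For fixed $y$, the $J$ summands of $Y_u(y)$ are independent, so $\mathbb E[2^{Y_u(y)}]=2^J$. By Jensen's inequality,
$$\mathbb E\max_{y\in\mathcal X_u}Y_u(y)\le\log\mathbb E\sum_{y\in\mathcal X_u}2^{Y_u(y)}\le J+\log M. \tag{6}$$

Now let $x$ be any final particle. Its score comes from contests won by its own prefixes. In a $j$-phase with pivot length $\pi>0$, the $j$-contests they win use the coins
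$$\xi(x[\pi],j,0),\ \xi(x[\pi],j,1),\ \dots$$
in this order. These contests contribute at most $2^jZ(x[\pi],j)$.

Spread this amount evenly over the times $u\in[\pi,\pi+2^j)$, all of which are less than $T$. This shows that the score of $x$ is at most $\sum_{u<T}Y_u(x[u])$. Since $x[u]\in\mathcal X_u$, inequality (6) gives
$$\mathbb E[S]\le T(J+\log M).$$
Together with (4) and (5), this yields $\mathbb E[D]\le NH/2$. By Markov's inequality, $D\le NH$ with probability at least $1/2$.

**The run.** Assume $D\le NH$. Participants in a contest have equal counters, so the token's $\nu_j$ is the number of $j$-contests it has entered in the current $j$-phase. Each such contest is counted during at most $2^j$ time steps. The token therefore has $|\nu|=H$ in at most $D/H\le N$ of the $2N$ growth steps. In every other growth step it advances, unless it is already at a leaf. So it reaches depth $N$.

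Let $h_t$ be its node just before its $(t+1)$-st advance, and let $h_N$ be its node just after the last advance. Contests and waiting preserve labels, so these nodes form a run of $g$.

Finally, count the nonempty prefixes of all strings that ever hold the token. A growth step adds one. A $j$-contest adds fewer than $2^{j+2}$, because the $(j+1)$-pivot is unchanged. The span is therefore at most $T+4D\le6HN$. □

### Proof of Lemma 3

Add a loop with zero cost and load at every vertex. We may then assume that $P^*$ has exactly $q$ arcs $e_1,\dots,e_q$. Assume $Q'>0$; if $Q'=0$, omit the counter $r$ and every step that refers to it. Put
$$\Phi(P)=\|x+a(P)\|_p^p,\qquad\gamma=\frac{Q'}{(L+3)q},\qquad\delta=\frac{8pX^{p-1}}{q}.$$

**The search tree.** For a walk $P$ from $s$, let $|P|$ be its number of arcs, and let $Pe$ be its extension by an arc $e$. Define three counters, which are zero on the empty walk:
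$$b(Pe)=\min\Big\{\lfloor q/\eta\rfloor+1,\ b(P)+\Big\lfloor\frac{qc_e}{\eta B}\Big\rfloor\Big\},$$
$$r(Pe)=\min\Big\{2q,\ r(P)+\Big\lceil\frac{f(Pe)-f(P)}{\gamma}\Big\rceil\Big\},$$
$$z(Pe)=\min\Big\{2q,\ z(P)+\Big\lceil\frac{\Phi(Pe)-\Phi(P)}{\delta}\Big\rceil\Big\}.$$
Let $\theta(P)=|P|+r(P)+z(P)$ and $N=5q$.

The nodes of $\mathcal S$ at depth $t$ are pairs $(P,t)$, and the root is the empty walk at depth 0. A node with $t<N$ is *branching* if $t=\theta(P)$ and $|P|<q$. Its children are then $(Pe,t+1)$ for all arcs $e$ leaving the end of $P$. Every other node with $t<N$ has the single child $(P,t+1)$.

The value $\theta$ increases with every arc, and $\theta(P)<N$ whenever $|P|<q$. So the walks at depth $N$ have exactly $q$ arcs.

The label of $(P,t)$ consists of $t$, the last vertex of $P$, and $|P|,b(P),r(P),z(P)$. The number of labels is polynomial in $n,q,1/\eta$ and does not depend on $L$. We choose $L=30H$, so that the span bound $6HN$ from Lemma 2 equals $Lq$.

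**The output.** Run Algorithm 1, and accept a walk $P$ at depth $N$ if it ends at $s'$ and
$$b(P)\le q/\eta,\qquad r(P)=2q,\qquad z(P)<2q.$$
Rounding changes each increment by less than one. An accepted walk therefore satisfies
$$c(P)\le(1+\eta)B,\qquad f(P)\ge q\gamma,\qquad\Phi(P)\le\|x\|_p^p+2q\delta,$$
which are the required bounds. We repeat until a walk is accepted. It remains to show that each trial succeeds with probability at least $1/2$.

**The guide.** At a branching node whose walk has $i$ arcs and ends at the tail of $e_{i+1}$, let the guide choose $e_{i+1}$. Elsewhere its choice is arbitrary. With probability at least $1/2$, the output contains a run of span at most $Lq$.

The label of a node determines whether it is branching. Hence the run has exactly $q$ branching nodes, with walks $P_0,\dots,P_{q-1}$, and it ends with a walk $P_q$. Each $P_{i+1}$ has the same last vertex, length and counters as $P_ie_{i+1}$. In particular, $P_q$ ends at $s'$ and $b(P_q)=b(P^*)\le q/\eta$.

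Let $\mathcal P$ be the set of nonempty prefixes of $P_0,\dots,P_{q-1}$, and write $P^-$ for $P$ without its last arc. For $P\in\mathcal P$, all nodes $(P,t)$ with $\theta(P^-)<t\le\theta(P)$ count towards the span. Therefore
$$\sum_{P\in\mathcal P}\big(\theta(P)-\theta(P^-)\big)\le Lq. \tag{7}$$

**The value.** Suppose $r(P_q)<2q$. Then the cap on $r$ is not reached by any walk in $\mathcal P$ or by any $P_ie_{i+1}$. Let $U$ be the set of vertices on $P_0,\dots,P_{q-1}$.

Add the last vertices of the walks in $\mathcal P$ in order of walk length. Submodularity and (7) give
$$f(U)\le\sum_{P\in\mathcal P}\big(f(P)-f(P^-)\big)\le\gamma Lq.$$
Each $P_i$ with $i<q$ lies in $U$. By monotonicity and submodularity,
$$f(P^*)\le f(U)+\sum_{i<q}\big(f(P_ie_{i+1})-f(P_i)\big)\le\gamma Lq+\gamma\,r(P_q)<Q'.$$
This is a contradiction, so $r(P_q)=2q$.

**The interference.** We show by induction that $z(P_k)<2q$ for all $k\le q$. This is clear for $k=0$. Assume it holds for $P_0,\dots,P_k$, where $k<q$, and let $u$ be the coordinatewise maximum of the vectors $x+a(P_i)$ for $i\le k$.

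In each coordinate $\ell$, the quantity $u_\ell^p-x_\ell^p$ telescopes along one of these walks. It is therefore at most the sum of that coordinate's increments over all their distinct prefixes. None of these prefixes reaches the cap on $z$. Summing over coordinates and using (7),
$$\|u\|_p^p\le\|x\|_p^p+\delta Lq\le X^p+8pLX^{p-1}\le2X^p.$$

By convexity, the increase of $\|y\|_p^p$ on adding a fixed nonnegative vector is coordinatewise nondecreasing in $y\ge0$. We may thus replace $x+a(P_i)$ by the larger vector $u+a_{e_1}+\dots+a_{e_i}$ and telescope:
$$\sum_{i\le k}\big(\Phi(P_ie_{i+1})-\Phi(P_i)\big)\le\|u+a(P^*)\|_p^p-\|u\|_p^p.$$
By the triangle inequality, the bound $\|a(P^*)\|_p\le1$, and $X\ge8p$, the right side is at most
$$p\,(\|u\|_p+1)^{p-1}\le2pX^{p-1}(1+1/X)^{p-1}\le4pX^{p-1}=\frac{q\delta}{2}.$$
Rounding up adds at most $q$ to the counter, so $z(P_{k+1})\le q/2+q<2q$. This completes the induction, and $P_q$ is accepted. □

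### Proof of Theorem 1

Replace each link by two opposite arcs, and divide all loads by $4K$. Let $P^*$ be a depth-first traversal of a placement satisfying (1). It is a closed walk from $s$ with at most $2n$ arcs and cost at most $2B$. By (2), its scaled load has $\bar p$-norm at most 1.

Start with $\mathcal A=\{s\}$ and $x=0$. In round $i=0,1,\dots$, stop if $F(\mathcal A)\ge(1-\varepsilon)Q$. Otherwise apply Lemma 3 with exponent $\bar p$, budget $2B$, $s'=s$, $q=2n$, $\eta=1$, and
$$f(\cdot)=F(\mathcal A\cup\cdot)-F(\mathcal A),\qquad Q'=Q-F(\mathcal A),\qquad X_i=8\bar pL+16i.$$
Add the vertices of the resulting walk to $\mathcal A$ and its load to $x$. The condition $\|x\|_{\bar p}\le X_i$ is maintained, because
$$X_i^{\bar p}+16\bar pX_i^{\bar p-1}\le(X_i+16)^{\bar p}.$$

Each round multiplies $Q-F(\mathcal A)$ by at most $1-1/(L+3)$. So there are at most $R=\lceil(L+3)\ln(1/\varepsilon)\rceil$ rounds.

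All the walks contain $s$, so their union is connected. Return a spanning tree of this union. Its cost is at most $4BR$. By (2), its interference in the original units is at most $4K(8\bar pL+16R)$. Since $L=O(\log n)$, the theorem follows. □

### Proof of Lemma 4

Let $I$ be a nonempty feasible set of links from $\Gamma(e)$, and let $h$ be a shortest link of $I$. For $j\in I\setminus\{h\}$, condition (3) gives
$$w_j\ge\beta\,l_j^\alpha\,w_h/\mathrm{dist}(s_h,r_j)^\alpha.$$
Substituting these bounds into condition (3) for $h$ yields
$$\sum_{j\in I\setminus\{h\}}\left(\frac{l_hl_j}{\mathrm{dist}(s_h,r_j)\,\mathrm{dist}(s_j,r_h)}\right)^{\alpha}\le\frac1{\beta^2}.$$

Both $h$ and $j$ have an endpoint within $l_e$ of an endpoint of $e$, and $l_e\le l_h\le l_j$. So one endpoint of $j$ is within $4l_h$ of both endpoints of $h$, and the other is within $5l_j$ of both. Every term in the sum is therefore at least $20^{-\alpha}$. □

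### Proof of Theorem 5

Create one resource for each $e\in E$, and let every link of $\Gamma(e)$ put load 1 on it. By Lemma 4, the assumed placement has congestion at most $C_0k$.

Apply Theorem 1 with $p=\infty$ and $m\le n^2$. It returns a tree with the stated quality and cost, and with congestion $K'=O(k\log n\log(n/\varepsilon))$.

Color the links of this tree greedily in order of decreasing length. The previously colored neighbors of a link $e$ all lie in $\Gamma(e)\setminus\{e\}$, so $K'$ colors suffice. The Fact in Section 5 now gives the schedule. □

### Proof of Proposition 6

Take an $\ell_\infty$-shortest path instance with $q$ edges and $m$ coordinates. An optimum of zero is easy to detect. Otherwise, guess the optimum within a factor of two and scale it into $[1/2,1]$. Delete all edges with an entry above 1. Put
$$b_{ie}=(m+1)\lfloor qa_{ie}\rfloor,\qquad k_0=(m+1)q.$$

**The instance.** For each coordinate $i$, create a *site* consisting of two discs of radius $1/10$, centered at $(iW,0)$ and $(iW,1)$. A *hop* is a link between the two discs of one site. Choose $W=O(m)$ large enough that any set with at most one hop per site is feasible, using equal and sufficiently large powers.

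Place the original vertices at arbitrary distinct points. Replace each edge $e$ by a path through new locations that makes $b_{ie}$ hops at site $i$, for every $i$. At most $m+1$ further links join these pieces to each other and to the ends of $e$. Let all costs be zero, and let $F$ be the indicator of containing $s'$.

**An optimal path has a short schedule.** It uses at most $k_0$ hops at each site and at most $k_0$ other links. Serve the sites in parallel, and give each other link its own slot. This takes at most $k=2k_0$ slots.

**A short schedule gives a good path.** A placement of positive quality contains the image of a simple $s$–$s'$ path $P$ of the original graph. All hops at a site belong to $\Gamma(h)$, where $h$ is the shortest hop there. By Lemma 4, a schedule with $\rho k$ slots implies $\sum_{e\in P}b_{ie}\le2C_0\rho k_0$ for every $i$. Hence $\sum_{e\in P}a_{ie}\le2C_0\rho+1$. □

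### Proof of Theorem 7

We may assume $\eta\le1$. Divide the loads by $2K$, and apply Lemma 3 with exponent $\bar p$ and
$$x=0,\qquad X=8\bar pL,\qquad f(\cdot)=F(\{s\}\cup\cdot)-F(\{s\}),\qquad Q'=\max\{0,Q-F(\{s\})\}.$$
The resulting walk has sensing quality at least $Q/(L+3)$ and cost at most $(1+\eta)B$. Its scaled load has $\bar p$-norm at most
$$(16\bar p)^{1/\bar p}(8\bar pL)^{1-1/\bar p}\le16\bar p\,L^{1-1/\bar p}.$$
By (2), this gives the interference bound.

For $\ell_p$-shortest path, take $F=0$, zero costs and $q=n$. Treat an optimum of zero separately. Otherwise try successive powers of two for $K$, with polynomially many trials for each, and keep the best walk found. Removing cycles from this walk does not increase any load. □
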